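\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short hardness proof for the\\ Timetable-Based Railway Network Design Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When railway infrastructure is planned for a given timetable, one has to find the cheapest line expansions that let all trains run on time. Friesen, Sander, B\"using, Nachtigall and Nie{\ss}en proved that this problem is strongly NP-hard, even for bipartite networks and one fixed departure time shared by all trains.

We give a shorter proof by a reduction from Bin Packing. The network is a single line with bypasses, all arcs have the same data, and all trains are identical. Capacity is counted over the whole time horizon, and the only question is whether anything has to be built at all.

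The networks are also series-parallel. Unless $\mathrm{P}=\mathrm{NP}$, the problem therefore has no pseudo-polynomial algorithm on this graph class, contrary to a statement in the preprint of Friesen et al.

\medskip\noindent
\textbf{Keywords:} Railway Network Design, Timetabling, Strong NP-hardness, Bin Packing
\end{abstract}

\section{Introduction}

In timetable-based railway planning, the intended service is chosen first and the infrastructure is derived from it. The planner knows where and when the trains start and by when they must arrive, and decides which lines receive more capacity.

In \cite{friesen}, Friesen et al.\ formalize this task. Their main theorem states that it is strongly NP-hard on bipartite graphs with a common fixed departure time. The proof adapts a reduction of Holzhauser et al.\ \cite{holzhauser} from Exact Cover by 3-Sets. It encodes the set system in a four-layer network with three kinds of arcs and imposes a budget on the expansions. It then bounds the number of expanded arcs from both sides and follows the saturated arcs through the layers. For the related fixed-charge transportation problem, Angulo and Van Vyve give a reduction from 3-Partition in \cite{angulo}. This argument also rests on counting the arcs that are paid for.

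A different source of hardness is known from routing problems in which the longest path is minimized. Li et al.\ study the case of two disjoint paths in \cite{li} and show that it is weakly NP-hard on acyclic graphs. In \cite{bhaskar}, Bhaskar et al.\ connect this problem to train routing with headways. They note that, with the number of paths as part of the input, it is strongly NP-hard on chains of parallel arcs, by an equivalence with multi-level bottleneck assignment. The closest construction to ours is, as we recall it, that of Liu et al.\ \cite{liu}, who encode 3-Partition by a chain of slow and fast arcs to treat integer flows of minimum maximum delay. The idea of such a chain is thus not ours.

Our contribution is to use this idea in place of the fixed-charge argument, in a form that needs only one kind of arc and no budget. We send $q$ trains along a line that has room for $q-1$. On every section some train must take a bypass and lose time, and sharing these delays among the trains is Bin Packing. As in \cite{friesen}, the only result taken from the literature is the hardness of one standard problem from Garey and Johnson \cite{garey}. Our reduction counts capacity over the whole time horizon. A variant with headways covers any prescribed capacity interval.

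Section~\ref{notation} fixes the notation. Section~\ref{complexity} contains the proof and its consequence for series-parallel graphs, and Section~\ref{conclusion} closes the paper.

\section{Problem definition and notation}\label{notation}

We use the deterministic model of \cite{friesen}. The network is a directed graph $G=(N,E)$ of stations and lines. An arc $e$ has a travelling time $tt_e$ and a capacity $c_e$. It can be expanded at cost $k_e$, which raises its capacity to $c_e+\widetilde c_e$. The input also contains the time steps $T=\{0,\dots,t_{\max}\}$ and the length $\widetilde t\le t_{\max}$ of the interval over which capacity is counted.

The timetable is a set $V$ of trains. Each train has a departure node, an arrival node, an earliest departure time and a latest arrival time. The departure time is \emph{fixed} if the train has to leave at exactly that time.

A solution chooses the arcs to expand and gives each train a route and a departure time. It is feasible if
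\begin{itemize}
\item every train keeps to its departure and arrival times,
\item the number of trains that enter an arc during any interval $[t,t+\widetilde t\,]$ is at most its capacity after the expansions, and
\item trains that enter an arc one after the other are separated by at least a given minimum headway time.
\end{itemize}
The \emph{railway network design problem} asks for a feasible solution of minimum expansion cost. For $\widetilde t=t_{\max}$, the capacity of an arc simply bounds the total number of trains that use it.

The model also allows one to prescribe intermediate stations (VIA-nodes) and connections between trains. Our instances contain neither.

\section{Complexity}\label{complexity}

We reduce from the following problem. It is strongly NP-complete \cite[Problem SR1]{garey}, that is, NP-complete even if all numbers are written in unary.

\begin{definition}
Bin Packing: Given positive integers $w_1,\dots,w_n$, $q$ and $B$, can the items $1,\dots,n$ be distributed over $q$ bins such that the sizes $w_i$ in each bin add up to at most $B$?
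\end{definition}

\begin{theorem}[Friesen et al.\ {\cite[Theorem 1]{friesen}}]\label{main}
Railway network design is strongly NP-hard, and it remains so when the network is bipartite and the trains share one fixed departure time.
\end{theorem}

\begin{proof}
Take a Bin Packing instance written in unary. We may assume $q\ge2$, since the case of one bin is trivial.

The network has a \emph{main line} $u_0\to u_1\to\dots\to u_n$. For each item $i$ we add a \emph{bypass}, a directed path from $u_{i-1}$ to $u_i$ with $2w_i+1$ arcs and new inner nodes (Figure~\ref{fig}). Every arc has travelling time $1$ and capacity $q-1$, and can be expanded by $1$ at cost $1$. There are $q$ trains, which all leave $u_0$ at time $0$ and must reach $u_n$ by time $D=n+2B$. All headways are $0$, and $\widetilde t=t_{\max}=D$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,
  st/.style={circle,draw,inner sep=2pt},
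  pt/.style={circle,fill,inner sep=1.5pt}]
\node[st] (u0) at (0,0) {$u_0$};
\node[st] (u1) at (3,0) {$u_1$};
\node[st] (u2) at (6,0) {$u_2$};
\node[st] (u3) at (11,0) {$u_3$};
\foreach \x in {1,2,4,5,7,8,9,10} {\node[pt] (p\x) at (\x,1) {};}
\foreach \a/\b in {u0/p1,p1/p2,p2/u1,u1/p4,p4/p5,p5/u2,u2/u3}
  {\draw[->,thick] (\a)--(\b);}
\foreach \a/\b in {u0/u1,u1/u2,u2/p7,p7/p8,p8/p9,p9/p10,p10/u3}
  {\draw[->,thick,dashed] (\a)--(\b);}
\end{tikzpicture}
\caption{The network for item sizes $1,1,2$ and $q=B=2$. The solid and the dashed route both take $D=7$ steps. They represent the bins $\{1,2\}$ and $\{3\}$.}
\label{fig}
\end{figure}

The instance is built in polynomial time, and all its numbers are polynomially bounded. Every cycle of the underlying undirected graph consists of a main arc and its bypass. It has even length $2w_i+2$, so the network is bipartite.

A train that takes exactly the bypasses of an item set $I$ travels for $n+2\sum_{i\in I}w_i$ steps. Hence it is on time if and only if $I$ fits into one bin. We show that a solution of cost $0$ exists if and only if the items can be packed.

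Suppose that a feasible solution expands nothing. The $i$-th main arc cannot carry all $q$ trains, so some train $j$ takes the $i$-th bypass. Choose one such $j$ and put item $i$ into bin $j$. Since all trains are on time, no bin overflows.

Conversely, given a packing, let train $j$ take exactly the bypasses of the items in bin $j$. All trains are on time. Each bypass carries one train and each main arc carries $q-1$, so nothing has to be expanded.
\end{proof}

The next two remarks are not needed for the theorem. They show that the argument survives other conventions for departures and capacities.

\begin{remark}
The proof is unchanged if time $0$ is only an earliest departure time, or if trains may wait at stations. To obtain the packing, we only used that each route has travelling time at most $D$.

One can even make the deadline force the departure time. An instance with $\sum_i w_i>qB$ has no packing. Otherwise, add items of size $1$ until $\sum_i w_i=qB$, which does not change the answer. Then every bin of a packing is full. In a solution without expansions, every train therefore travels for exactly $D$ steps and leaves at time $0$.
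\end{remark}

\begin{remark}
Theorem~\ref{main} also holds for every prescribed constant $\widetilde t$, if we use headways. Replace each main arc by $q-1$ parallel paths of two arcs, and lengthen each bypass by one arc. All paths from $u_{i-1}$ to $u_i$ now have even length, so the network is still bipartite. Put $D=2n+2B$ and $t_{\max}=\max\{D,\widetilde t\,\}$, and set all capacities to $1$ and all headways to $D$.

Trains that are on time enter arcs only at times $0,\dots,D-1$. Without expansions, the capacity prevents two of them from entering the same arc simultaneously, and the headway prevents them from doing so at different times. These constraints thus say exactly that the routes are arc-disjoint. So at most $q-1$ trains can avoid a given bypass, and any $q-1$ trains can. The bypass of item $i$ still adds $2w_i$ steps, and both directions of the proof apply as before.
\end{remark}

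\subsection{Complexity on series-parallel graphs}

The networks in the proof of Theorem~\ref{main} belong to a much smaller class than the bipartite graphs.

\begin{definition}
A single arc is series-parallel, with its tail as source and its head as sink. Two series-parallel graphs yield another one if we identify the sink of the first with the source of the second (series composition), or if we identify their sources and also their sinks (parallel composition).
\end{definition}

\begin{corollary}\label{sp}
Railway network design is strongly NP-hard on bipartite series-parallel graphs with $\widetilde t=t_{\max}$, even if all trains run from the source to the sink with the same fixed departure time and the same latest arrival time. Unless $\mathrm{P}=\mathrm{NP}$, this case has no pseudo-polynomial algorithm.
\end{corollary}

\begin{proof}
In the proof of Theorem~\ref{main}, each main arc is composed in parallel with a path, and the resulting $n$ sections are composed in series. All numbers are polynomially bounded, so a pseudo-polynomial algorithm would solve these instances in polynomial time.
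\end{proof}

Theorem~3 in the preprint version of \cite{friesen} claims a pseudo-polynomial algorithm for this setting. The discrepancy comes from its rule for series compositions. Let $K_G(v,\tau)$ be the minimum cost of sending $v$ trains through $G$ within time $\tau$. For the series composition $G$ of $G_1$ and $G_2$, the algorithm uses
\[
K_G(v,\tau)=\min_{0<\tau_1<\tau}\bigl(K_{G_1}(v,\tau_1)+K_{G_2}(v,\tau-\tau_1)\bigr).
\]
This requires all trains to divide their time between $G_1$ and $G_2$ in the same way.

For a counterexample, apply the construction of Theorem~\ref{main} to $w_1=w_2=1$, $q=2$ and $B=1$, and let $G_1$ and $G_2$ be the two sections. Each train can take one bypass, so $K_G(2,4)=0$. However, two trains need three steps to cross a section without expansions, and one of $\tau_1$ and $4-\tau_1$ is smaller than $3$. The right-hand side is therefore at least $1$.

\section{Conclusion and Outlook}\label{conclusion}

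We have derived the strong NP-hardness of railway network design on bipartite graphs with a common fixed departure time by reading trains as bins and bypasses as items. When capacity is counted over the whole horizon, it is already hard to decide whether an existing line with bypasses can carry a set of identical trains.

Our time horizon grows polynomially with the input, whereas the instances of Friesen et al.\ need only three time steps. Our number of trains grows as well. Bounding one of these two quantities is therefore a natural starting point for exact algorithms on series-parallel networks.

\end{document}
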